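# A Short Proof of the Corrected Proof-Tree Theorem for Causal Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Cabalar and Fandinno's *An Algebra of Causal Chains* expresses the value of an atom in a causal stable model as a sum over its proof trees. As printed, it is false, because a rule may occur only once in a proof tree. Allowing rules to repeat, we prove it directly from the definitions, with no consequence operator, continuity argument or normal form. The proof covers infinite programs and arbitrary causal terms as rule labels, each tree being evaluated from its leaves to its root. This evaluation equals the product of the paths of the tree, as in the original formula, when rules with a non-empty positive body have sum-free labels. Under the original algebraic laws, that condition cannot be dropped. We also give a condition under which the printed statement holds unchanged.

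## 1 Introduction

When a lemma is needed twice in an argument, we normally prove it once and refer back to it. This economy has no effect on what can be proved. It may matter, however, if we also record *how* each conclusion was reached. The causal semantics of Cabalar and Fandinno [1] extends stable models [2] with such a record. Each atom receives a value built from rule labels by a sum '$+$' for alternatives, a product '$*$' for joint use and an application '$\cdot$' for order of use. Consider the following situation.

**Example 1.** Either of two batteries can power a relay. The relay starts a pump and opens a valve, and water flows when both things happen. □

We represent it by the program $\Pi_1$:

$$a: \mathit{power} \qquad b:\mathit{power}\qquad r:\mathit{relay}\leftarrow \mathit{power}$$

$$u:\mathit{pump}\leftarrow \mathit{relay}\qquad v:\mathit{valve}\leftarrow \mathit{relay}\qquad f:\mathit{flow}\leftarrow \mathit{pump}\wedge \mathit{valve}$$

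Figure 1 shows a derivation of *flow* that explains the pump by one battery and the valve by the other. Its cause is the product of its two paths, $aruf * brvf$.

```
a ──> r ──> u ──┐
                ├──> f
b ──> r ──> v ──┘
```

*Fig. 1. A derivation in which rule $r$ occurs twice.*

The main theorem of [1] (Theorem 4) asserts that the value of an atom is the sum of the causes of its proof trees. However, a proof tree is defined there as a graph whose vertices *are* rules, so Figure 1 does not qualify. We will see that its cause cannot be left out of the sum. Vertices must instead be *occurrences* of rules, as they are in the later work on causal graphs [3, Definition 8].

In this paper we give a short proof of the theorem with this correction, and settle a second difficulty caused by sums inside rule labels. No proof of the theorem is printed in [1]. The least model on which it rests is obtained there, as in [3], by translating into generalized annotated programs and using their fixpoint theory [4]. We obtain the least model and its description together, from one observation: membership in the value of a rule application is certified by a *single cause*, which belongs to the value of every body atom. It is then enough to pick, for each body atom, one tree that accounts for that cause.

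The surrounding scheme, showing that what is derivable forms a model and lies below every model, is classical for Horn programs [5] and for systems of equations [6]. The closest results we know are Theorem 3 of [3], for completely labelled positive programs over the different algebra of causal graphs, and Proposition 3 of [7]. The latter identifies model-based provenance for Datalog with the sum over derivation trees of [8], over commutative, additively idempotent, $\omega$-continuous semirings. We use none of these results.

Section 2 presents the algebra. Section 3 contains the proof for positive programs, and Section 4 extends it to stable models. Section 5 shows why the printed statement has to be amended, and Section 6 concludes.

## 2 Causal values and witnesses

Fix a set $Lb$ of labels. A *chain* is a finite word over $Lb$. We admit the empty word $\varepsilon$ and put it in every cause, which is only a change of notation from [1].

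**Definition 1 (Causes and values).** A *cause* is a set of chains that contains $\varepsilon$ and is closed under deleting letters. A *causal value* is a set $U$ of causes such that every cause including a member of $U$ is in $U$. Values are ordered by inclusion, written $\le$. Their sum is union and their product is intersection. □

Thus $0$ is the empty value and $1$ is the set of all causes. A chain $x$ denotes the value $\{C\mid x\in C\}$. If $C$ and $D$ are causes, so are $C\cup D$ and $CD=\{xy\mid x\in C,\ y\in D\}$, and $CD$ includes both $C$ and $D$.

**Definition 2 (Application).** Let $U,t$ be values and $C,E$ causes. We call $C$ a *$t$-witness* for $E$ if $CD\subseteq E$ for some $D\in t$, and we put

$$U\cdot t=\{E\mid U\text{ contains a $t$-witness for }E\}. \tag{1}$$

This is a value, and it is monotone in $U$. It is also the operation that [1, Fig. 4] specifies by distributive laws. Indeed, every value satisfies $U=\sum_{C\in U}\prod_{x\in C}x$. Distributing application over sums, and then over products of chains, gives

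$$U\cdot t=\sum_{C\in U,\ D\in t}\ \ \prod_{x\in C,\ y\in D}xy,$$

which is (1). An analogous explicit definition is used for graphs in [3].

A *causal term* is built from labels by application and by possibly empty or infinite sums and products. We identify a term with its value, and call it *sum-free* if it is built without sums. The next lemma is needed only to pass from trees to their paths.

**Lemma 1.** *For all values $U,V$ and every term $t$:*

*(a) $1\cdot t=t$;*

*(b) if $t$ is sum-free, then $(U*V)\cdot t=(U\cdot t)*(V\cdot t)$.*

*Proof.* (a) If $CD\subseteq E$ with $D\in t$, then $D\subseteq E$, so $E\in t$. Conversely, $\{\varepsilon\}$ is a $t$-witness for each $E\in t$.

(b) A sum-free term has a least cause. For a label $l$ it is $\{\varepsilon,l\}$. For a product it is the union of $\{\varepsilon\}$ and the least causes of the factors, and for an application it is the concatenation of those of the operands. If $D$ is the least cause of $t$, then $C$ is a $t$-witness for $E$ exactly when $CD\subseteq E$. So if $C\in U$ and $C'\in V$ are witnesses for $E$, then $C\cup C'$ is also one, and it lies in $U\cap V$. This proves $\ge$, and monotonicity gives $\le$. □

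## 3 Positive programs and least models

A *causal program* is a possibly infinite set of rules

$$t:\ p\leftarrow q_1\wedge\dots\wedge q_m\wedge \mathit{not}\ s_1\wedge\dots\wedge \mathit{not}\ s_n, \tag{2}$$

where the label $t$ is any causal term and $p,q_i,s_j$ are atoms. Since product is idempotent, we take the $q_i$ to be distinct. The program is *positive* if $n=0$ in every rule.

An *interpretation* $I$ assigns a value to each atom, and interpretations are ordered atom by atom. We say that $I$ is a *model* of a positive program if, for each of its rules,

$$\big(I(q_1)*\dots*I(q_m)\big)\cdot t\le I(p).$$

**Definition 3 (Proof tree).** Proof trees are generated inductively. If $\varphi$ is a rule (2) and $T_1,\dots,T_m$ are proof trees for $q_1,\dots,q_m$, then $T=\varphi(T_1,\dots,T_m)$ is a *proof tree for $p$*. Its *value* is

$$\mathit{val}(T)=\big(\mathit{val}(T_1)*\dots*\mathit{val}(T_m)\big)\cdot t.$$

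The induction starts at rules with $m=0$, where the product is $1$. □

This is how trees are read as terms in the introduction of [1]. We can now give the central argument.

**Theorem 1.** *Every positive program has a least model $J$, given by*

$$J(p)=\sum\{\mathit{val}(T)\mid T\text{ is a proof tree for }p\}.$$

*Proof.* Let $I$ be any model. By induction, each proof tree $T=\varphi(T_1,\dots,T_m)$ for $p$ satisfies

$$\mathit{val}(T)=\Big(\prod_i \mathit{val}(T_i)\Big)\cdot t\ \le\ \Big(\prod_i I(q_i)\Big)\cdot t\ \le\ I(p).$$

Hence $J\le I$.

To see that $J$ is a model, take a rule $\varphi$ and a cause $E\in\big(\prod_i J(q_i)\big)\cdot t$. Some $t$-witness $C$ for $E$ lies in every $J(q_i)$. Since sums are unions, each $q_i$ has a proof tree $T_i$ with $C\in \mathit{val}(T_i)$. The same witness shows that $E\in \mathit{val}(\varphi(T_1,\dots,T_m))\subseteq J(p)$. □

The syntax of [1] also mentions literals $\neg p$ and the head $\bot$, without giving them a separate semantics. Both can be treated as further atoms. If interpretations must satisfy $I(\bot)=0$, the proof still applies whenever a model exists, since its first half gives $J(\bot)=0$.

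The formula in [1] is written in terms of paths, so we now rewrite $\mathit{val}(T)$ in that form.

**Definition 4 (Paths).** $\mathit{Paths}(T)$ is the set of terms $t_1\cdot t_2\cdots t_k$, bracketed from the left, obtained by reading the rule labels from a leaf of $T$ to its root. We put $\mathit{cause}(T)=\prod_{\pi\in \mathit{Paths}(T)}\pi$. □

**Proposition 1.** *If the labels at the non-leaf vertices of $T$ are sum-free, then $\mathit{val}(T)=\mathit{cause}(T)$.*

*Proof.* Let $T=\varphi(T_1,\dots,T_m)$, where $\varphi$ has label $t$. If $m=0$, both sides equal $t$ by Lemma 1(a). Otherwise, induction and Lemma 1(b), applied to a finite non-empty product, give

$$\mathit{val}(T)=\Big(\prod_i\ \prod_{\pi\in \mathit{Paths}(T_i)}\pi\Big)\cdot t=\prod_i\ \prod_{\pi\in \mathit{Paths}(T_i)}(\pi\cdot t)=\mathit{cause}(T).\qquad\square$$

## 4 Default negation and stable models

Call a rule (2) *enabled* by $I$ if $I(s_j)=0$ for all $j$. This is the condition written $I(B^-)\ne0$ in [1]. The *reduct* $\Pi^I$ consists of the enabled rules with their negative literals erased, and $I$ is a *causal stable model* of $\Pi$ when it is the least model of $\Pi^I$.

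**Theorem 2 (Main theorem).** *Let $I$ be a causal stable model of a causal program $\Pi$. For an atom $p$, let $PT_p$ be the set of proof trees for $p$, in the sense of Definition 3, whose rules are all enabled by $I$. Then*

$$I(p)=\sum_{T\in PT_p}\mathit{val}(T). \tag{3}$$

*If the enabled rules with a non-empty positive body have sum-free labels, then also*

$$I(p)=\sum_{T\in PT_p}\mathit{cause}(T). \tag{4}$$

*Proof.* Erasing negative literals maps $PT_p$ onto the set of proof trees for $p$ in $\Pi^I$ and preserves their values. So (3) is Theorem 1 for $\Pi^I$, and (4) follows by Proposition 1. □

In particular, (4) holds whenever each rule carries a single label or is unlabelled, that is, has label $1$.

## 5 The printed statement

The proof is now complete. This section examines the two points on which Theorem 2 differs from the statement in [1].

### Repeated rules

Definition 11 of [1] describes what we shall call a *rule graph*. This is an acyclic graph with one sink, whose vertex set is a subset of $\Pi$. Each vertex has one incoming edge per positive body atom, coming from a rule with that atom as head.

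We take these graphs to be finite. Otherwise the rules $p_i\leftarrow p_{i+1}$, for $i\ge0$, would already refute the statement: they form a graph without sources, whose cause is $1$, while their least model is $0$ everywhere.

A rule graph unfolds into a proof tree with the same paths. The same is true of graphs in which several vertices may carry the same rule, so Theorem 2 holds equally for those graphs. The obstacle is only the requirement that each rule occur at most once.

**Proposition 2.** *For $\Pi_1$, equation (4) fails if the sum is restricted to rule graphs.*

*Proof.* Let $I$ be the least model of $\Pi_1$, which is also its causal stable model. Let $K$ be the cause consisting of all subsequences of $aruf$ and of $brvf$. Figure 1 and Theorem 2 give $K\in I(\mathit{flow})$.

A rule graph for *flow* has a single vertex $r$, which feeds both $u$ and $v$ and is fed by $a$ or by $b$. Its cause is therefore $aruf*arvf$ or $bruf*brvf$. Since $K$ contains neither $arvf$ nor $bruf$, it belongs to neither value. □

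The gap between arbitrary derivations and those that always derive an atom in the same way is known in other settings. Calautti et al. [9, Example 4] exhibit it for why-provenance, with an example of a similar shape, and Cabalar and Muñiz [10] note it for support graphs.

The example programs of [1] do not reveal the problem, because they all meet the following condition. Let *depends on* be the reflexive and transitive closure of the relation linking the head of each rule to its positive body atoms.

**Proposition 3.** *Let $\Pi$ have sum-free labels. Suppose that whenever two distinct atoms of one positive body both depend on an atom $s$, at most one rule has head $s$. Then, for every causal stable model, (4) holds with the sum restricted to rule graphs of enabled rules.*

*Proof.* By unfolding, Theorem 2 and Proposition 1, it suffices to bound the value of each $T\in PT_p$ by that of an unfolded rule graph for $p$ made of rules of $T$.

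A witness for $E$ is a subset of $E$, so $U\cdot t\le U$. Hence the value of a tree is at most that of any of its subtrees. If a head repeats along a branch, replace the larger of the two subtrees by the smaller. By monotonicity this does not decrease the value of $T$. After finitely many steps, no branch repeats a head.

Two distinct vertices with the same head $s$ now lie in different immediate subtrees of some vertex. Thus two distinct atoms of one body depend on $s$, and the two vertices carry the same rule. By induction on height, subtrees with the same head are equal. Identifying equal subtrees gives a rule graph that unfolds into the pruned tree. It is acyclic because each edge leads from a subtree to a larger one. □

### Sums in labels

The condition attached to (4) cannot be dropped. Consider the program $\Pi_2$:

$$a:q\qquad b:s\qquad (c+d):p\leftarrow q\wedge s.$$

There is just one proof tree $T$ for $p$, and the distributive laws of [1, Fig. 4] give

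$$I(p)=(a*b)\cdot(c+d)=ac*bc+ad*bd,$$

$$\mathit{cause}(T)=(ac+ad)*(bc+bd).$$

The cause consisting of the subsequences of $ac$ and of $bd$ belongs to the second value but not to the first. For arbitrary labels, therefore, (3) is the form of the theorem that those laws permit.

The informal normalisation in [1] could also be read as expanding the left operand of an application completely before the right one. This gives the operation

$$U\circ t=\sum_{C\in U}\ \prod_{x\in C}(x\cdot t).$$

It agrees with '$\cdot$' for sum-free $t$, but it does not distribute over sums in its right operand. Our proof covers this reading too.

**Proposition 4.** *If application is interpreted as $\circ$ throughout, then (3) and (4) hold, over the proof trees of Definition 3, for arbitrary labels.*

*Proof.* The operation $\circ$ is given by (1) with the quantifiers in the definition of witness exchanged: for each $x\in C$ there must be some $D\in t$ with $\{x\}D\subseteq E$. The proof of Theorem 1 uses only the form of (1), so it is unchanged.

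Lemma 1(a) still holds: taking $x=\varepsilon$ shows that any $E$ with a witness lies in $t$, and $\{\varepsilon\}$ is a witness for each $E\in t$. The union of two witnesses is now always a witness, so Lemma 1(b) holds for every $t$. Proposition 1 and Theorem 2 follow as before, with no condition on labels. □

## 6 Conclusions

Once rules may repeat in a proof tree, the correspondence between causal values and proofs follows from one induction and one choice of witness. The same argument establishes that least models exist. For sum-free labels, the formula in terms of paths needs just one further fact, that the union of two witnesses is a witness.

Proposition 3 gives only a sufficient condition for rule graphs to capture every cause. An exact description of the programs with this property would help to compare causal chains with unambiguous proof trees [9] and support graphs [10].

## References

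1. P. Cabalar, J. Fandinno. An algebra of causal chains. arXiv:1312.6134, 2013.
2. M. Gelfond, V. Lifschitz. The stable model semantics for logic programming. *Proc. ICLP/SLP*, 1988.
3. P. Cabalar, J. Fandinno, M. Fink. Causal graph justifications of logic programs. *Theory and Practice of Logic Programming* 14, 2014. arXiv:1409.7281.
4. M. Kifer, V. S. Subrahmanian. Theory of generalized annotated logic programming and its applications. *Journal of Logic Programming* 12, 1992.
5. M. H. van Emden, R. A. Kowalski. The semantics of predicate logic as a programming language. *Journal of the ACM* 23, 1976.
6. J. Mezei, J. B. Wright. Algebraic automata and context-free sets. *Information and Control* 11, 1967.
7. C. Bourgaux, P. Bourhis, L. Peterfreund, M. Thomazo. Revisiting semiring provenance for Datalog. *Proc. KR*, 2022. arXiv:2202.10766.
8. T. J. Green, G. Karvounarakis, V. Tannen. Provenance semirings. *Proc. PODS*, 2007.
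9. M. Calautti, E. Livshits, A. Pieris, M. Schneider. The complexity of why-provenance for Datalog queries. arXiv:2303.12773, 2023.
10. P. Cabalar, B. Muñiz. Model explanation via support graphs. arXiv:2310.01626, 2023.
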